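\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dF}{d_{\cF}}
\newcommand{\dG}{d_{\cG}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\DeclareMathOperator{\pdim}{Pdim}
\DeclareMathOperator{\VC}{VCdim}

\title{Why do piecewise-structured algorithms generalize?\\
A short proof by deleting one bit at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

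\begin{document}
\maketitle

\begin{abstract}
When an algorithm is tuned on sample instances, one wants its measured performance to carry over to new instances. Balcan, DeBlasio, Dick, Kingsford, Sandholm, and Vitercik proved that it does if, on each instance, performance is a piecewise-structured function of the parameters. Their main theorem is a pseudo-dimension bound. Its proof applies Sauer's lemma twice and then solves an implicit inequality.

We give a half-page proof from the definitions. It records each parameter setting as a binary word and deletes the bits one at a time by a greedy rule. It uses neither Sauer's lemma nor any binomial estimate, and it ends in a linear inequality. The resulting bound has explicit constants, saves a logarithmic factor, and is optimal up to a constant.
\end{abstract}

\section{Introduction}

The running time and output quality of an algorithm can depend heavily on its parameters. In \emph{data-driven algorithm design}, the parameters are chosen by trying them on a training set of typical instances. Gupta and Roughgarden~\cite{GR} modeled this as a learning problem, in which the number of training instances needed is controlled by the \emph{pseudo-dimension} of the class $\cU$ of performance functions.

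Balcan et al.~\cite{BDDKSV} bounded this quantity under one widely satisfied hypothesis. Suppose that on each instance, $k$ \emph{boundary functions} from a class $\cG$ cut the parameter space into regions, and on each region performance agrees with a \emph{piece function} from a class $\cF$. Write $\dF=\pdim(\cF^*)$ and $\dG=\VC(\cG^*)$ for the dimensions of the dual classes. Their main theorem states that
\begin{equation}\label{eq:original}
\pdim(\cU)=O\bigl((\dF+\dG)\ln(\dF+\dG)+\dG\ln k\bigr).
\end{equation}

Their proof bounds the number of regions cut out by $N$ instances, and then the number of labelings within a region. Written out in full, it rests on three outside results: Sauer's lemma, an estimate of the binomial sum in that lemma, and a lemma for solving inequalities of the form $N<a\ln N+b$. We know of no simpler earlier proof of the general theorem.

\subsection{Our contributions}

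We prove, with none of those three results, that
\[
\pdim(\cU)\le 6(\dF+\dG)+2\dG\log_2 k
\]
under the same hypothesis (Theorem~\ref{thm:main}). This is \eqref{eq:original} with the factor $\ln(\dF+\dG)$ replaced by a constant. The only outside fact in the proof is Bernoulli's inequality.

The contribution is the proof. The logarithmic factor could also be removed from the original argument, using the $(em/d)^d$ form of Sauer's bound and a more careful calculation. Here it never arises.

Two short observations follow the proof and are not used in it. The bound is within a factor of ten of the truth for all $\dF$, $\dG$, and $k$ (Theorem~\ref{thm:lower}). Also, \eqref{eq:original} itself implies the polynomial growth asserted by Sauer's lemma (Proposition~\ref{prop:sauer}). A proof that quotes the lemma therefore quotes the combinatorial core of the theorem. Our entire argument is about as long as a textbook proof of that lemma alone.

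\paragraph{Proof insights.}
Given $N$ shattered instances, we record each parameter setting as a word, with the values of the boundary functions first and the $N$ labels last. This gives at least $2^N$ words. We delete positions from the right until only the empty word remains. If a deletion merges few pairs of words, we lose little. If it merges many pairs, we keep only the merged pairs and \emph{mark} the position. When the bits are put back, the marked ones can be chosen freely. The boundary bits return first, so the piece functions are already fixed when the labels return. Hence at most $\dG$ boundary positions and $\dF$ label positions are marked. With so few marks, $2^N$ words can shrink to one only if $N$ is small.

\subsection{Additional related research}

\subsubsection{Prior research}

\paragraph{Piecewise decomposability.}
The statement and the definitions are due to Balcan et al.~\cite{BDDKSV}. So is the observation that fixing all $kN$ boundary values fixes all $N$ piece functions.

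\paragraph{Sauer's lemma and order shattering.}
Splitting a set of words into its truncations and its doubly extendable truncations is the standard inductive step for the lemma of Sauer~\cite{Sauer}, Perles and Shelah~\cite{Shelah}, and Vapnik and Chervonenkis~\cite{VC}. That induction follows both branches and solves a recurrence. We follow a single branch, chosen by a threshold that depends on the position. The thresholds play the role of the weights in the usual estimate of binomial sums (see~\cite{AB}).

The closest combinatorial antecedent is the work of Anstee, R\'onyai, and Sali~\cite{ARS}. Our marked positions form an \emph{order-shattered} set in their sense, with the coordinates reversed. They prove that a family order-shatters exactly as many sets as it has members, and averaging over those sets would also produce one suitable for our purpose. The greedy rule finds one directly. What we add is this rule, together with the observation that a single order-shattered set accounts for the boundaries and the pieces at once.

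\subsubsection{Research subsequent to the original theorem}

\paragraph{Generalization bounds.}
The theorem is surveyed by Balcan~\cite{Survey} and has been applied to branch-and-cut~\cite{BPSV} and heuristic search~\cite{SO}, among other problems. Other frameworks can give better bounds when performance has rational~\cite{BIW}, Pfaffian~\cite{BNS}, or semi-algebraic~\cite{LNN,NN} structure. They rely on real geometry and do not cover arbitrary classes $\cF$ and $\cG$.

\paragraph{Cardinality bounds.}
Hanneke and Shaeiri~\cite{HS} use weighted shattering for a different purpose: bounding the size of a class by its VC-dimension, star number, and threshold dimension. Their sharpness examples include the products of thresholds that we use in Theorem~\ref{thm:lower}.

\section{Notation and problem statement}\label{sec:notation}

Let $\cX$ be a set of problem instances and $\cP$ a set of parameter settings. The function $u_\rho:\cX\to\R$ gives the performance of the algorithm with parameters $\rho$, and $\cU=\{u_\rho\mid\rho\in\cP\}$.

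A class $\cH\subseteq\R^{\cY}$ \emph{shatters} $y_1,\dots,y_N\in\cY$ with \emph{targets} $z_1,\dots,z_N\in\R$ if the vector
\[
\bigl(\ind{h(y_1)\ge z_1},\dots,\ind{h(y_N)\ge z_N}\bigr)
\]
takes all $2^N$ values as $h$ ranges over $\cH$. The points are then automatically distinct, since two thresholds on the same number cannot produce all four patterns. The \emph{pseudo-dimension} $\pdim(\cH)$ is the supremum of such $N$~\cite{Pollard}. For a binary class, the targets may be taken to be $1/2$, and one obtains the VC-dimension $\VC(\cH)$.

Our task is to bound $\pdim(\cU)$. For utilities in $[0,H]$, classical uniform convergence then gives the guarantee in~\cite{BDDKSV}: with probability $1-\delta$ over $n$ independent training instances, the average and expected performance of every parameter setting differ by $O\bigl(H\sqrt{(\pdim(\cU)+\ln(1/\delta))/n}\bigr)$.

\section{Generalization guarantees by deleting bits}

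We first recall the two definitions needed to state the theorem.

\begin{definition}[Dual class~\cite{Assouad}]
The \emph{dual} $\cH^*$ of a class $\cH\subseteq\R^{\cY}$ consists of the evaluation maps $h\mapsto h(y)$ on $\cH$, one for each $y\in\cY$.
\end{definition}

\begin{definition}[Piecewise decomposability~\cite{BDDKSV}]
Let $\cF\subseteq\R^{\cU}$, $\cG\subseteq\{0,1\}^{\cU}$, and $k\ge1$. The class $\cU^*$ is \emph{$(\cF,\cG,k)$-piecewise decomposable} if each instance $x$ has boundary functions $g_x^{(1)},\dots,g_x^{(k)}\in\cG$ and piece functions $f_{x,b}\in\cF$, for $b\in\{0,1\}^k$, such that every $u\in\cU$ satisfies
\[
u(x)=f_{x,b}(u),\qquad\text{where } b=\bigl(g_x^{(1)}(u),\dots,g_x^{(k)}(u)\bigr).
\]
\end{definition}

Unwinding the duals, $\dG=\VC(\cG^*)$ is the largest number of bits of the form $g(u)$, with $g\in\cG$, that jointly take every pattern as $u$ ranges over $\cU$. Likewise, $\dF=\pdim(\cF^*)$ is the largest number of bits of the form $\ind{f(u)\ge z}$, with $f\in\cF$ and $z\in\R$, that do so. We assume both are finite.

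\begin{theorem}\label{thm:main}
If $\cU^*$ is $(\cF,\cG,k)$-piecewise decomposable, then
\[
\pdim(\cU)\le 6(\dF+\dG)+2\dG\log_2 k.
\]
\end{theorem}

\begin{proof}
Let $\cU$ shatter $x_1,\dots,x_N$ with targets $z_1,\dots,z_N$. Give each $u\in\cU$ a word of length $m=kN+N$: first the $kN$ \emph{boundary bits} $g_{x_i}^{(r)}(u)$, and then the $N$ \emph{label bits} $\ind{u(x_i)\ge z_i}$. The set $W_m$ of these words has size at least $2^N$. Put $p_j=\frac1{8k}$ if $j$ is a boundary position and $p_j=\frac18$ if it is a label position.

For $j=m,\dots,1$, define $W_{j-1}\subseteq\{0,1\}^{j-1}$ as follows. Call a word $v$ a \emph{fork} if both $v0$ and $v1$ lie in $W_j$.
\begin{itemize}
\item If there are at least $p_j|W_j|$ forks, \emph{mark} position $j$ and let $W_{j-1}$ be the set of forks.
\item Otherwise, obtain $W_{j-1}$ by deleting the last bit of every word in $W_j$. This loses one word per fork, so $|W_{j-1}|\ge(1-p_j)|W_j|$.
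\end{itemize}
No $W_j$ is empty, so $W_0$ consists of the empty word.

\begin{claim}\label{claim:marks}
At most $\dG$ boundary positions and at most $\dF$ label positions are marked.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:marks}]
Every word of $W_{j-1}$ extends to a word of $W_j$, and if $j$ is marked we may choose the new bit. Extending from the empty word up to $W_m$, we obtain every pattern on the marked boundary positions. So there are at most $\dG$ of them.

Now fix $v\in W_{kN}$. It specifies all the boundary bits, and hence one piece function $f_i$ for each $x_i$. If the word of $u$ begins with $v$, its label bits are therefore $\ind{f_i(u)\ge z_i}$. Extending from $v$ up to $W_m$, we obtain every pattern on the marked label positions. So there are at most $\dF$ of them.
\end{proof}

The ratio $|W_{j-1}|/|W_j|$ is at least $p_j$ if $j$ is marked and at least $1-p_j$ if not. Multiplying these ratios gives
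\[
1=|W_0|\;\ge\;2^N\Bigl(1-\frac1{8k}\Bigr)^{kN}\Bigl(\frac78\Bigr)^{N}(8k)^{-\dG}\,8^{-\dF}
\;\ge\;2^{N/2}\,(8k)^{-\dG}\,8^{-\dF},
\]
because $(1-\frac1{8k})^k\ge\frac78$ and $2\cdot(\frac78)^2>\sqrt2$. Taking logarithms, $N\le 2\dG\log_2(8k)+6\dF$.
\end{proof}

Theorem~\ref{thm:main} implies \eqref{eq:original}. (When $\dF+\dG\le1$, the factor $\ln(\dF+\dG)$ in \eqref{eq:original} must as usual be read as a positive constant.) We next show that only the constants can be improved.

\begin{theorem}\label{thm:lower}
For all integers $s,t\ge0$ and $k\ge1$, there is a class $\cU$ with an $(\cF,\cG,k)$-piecewise decomposable dual such that $\dG=s$, $\dF=t$, and
\[
\pdim(\cU)\ge t+s\lfloor\log_2(k+1)\rfloor.
\]
This is at least one tenth of the bound in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $\ell=\lfloor\log_2(k+1)\rfloor$ and $\cP=\{0,\dots,2^\ell-1\}^s\times\{0,1\}^t$. A vector $\rho\in\cP$ has $s\ell+t$ binary digits in total. Take one instance for each digit, and let $u_\rho$ return that digit of $\rho$. These instances are shattered. Since $u_\rho$ determines $\rho$, we may regard functions of $\rho$ as functions on $\cU$.

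Let $\cG$ consist of the constant $0$ and the thresholds $\ind{\rho[i]\ge c}$ with $i\le s$ and $c\in\{1,\dots,k\}$. Let $\cF$ consist of the constants $0,1$ and the last $t$ coordinates of $\rho$. For $i\le s$, the $k$ thresholds on $\rho[i]$ determine each of its digits, so constant pieces suffice for those instances. Each remaining digit is itself in $\cF$. Thus $\cU^*$ is $(\cF,\cG,k)$-piecewise decomposable.

A set shattered by $\cG^*$ or $\cF^*$ contains no constant function and at most one function of each coordinate. Conversely, the $s$ thresholds with $c=1$ are shattered, as are the last $t$ coordinates. Hence $\dG=s$ and $\dF=t$. Finally, $k<2^{\ell+1}$ and $\ell\ge1$ give $6+2\log_2k\le 8+2\ell\le10\ell$.
\end{proof}

The next statement explains the sense in which the theorem contains Sauer's lemma.

\begin{proposition}\label{prop:sauer}
For every nonempty $A\subseteq\{0,1\}^k$ of VC-dimension $d$, there is a class $\cU$ with an $(\cF,\cG,k)$-piecewise decomposable dual such that $\dF=0$, $\dG=d$, and $\pdim(\cU)\ge\lfloor\log_2|A|\rfloor$.
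\end{proposition}

\begin{proof}
Number the elements of $A$ from $0$ to $|A|-1$. For $a\in A$, let $u_a(i)$ be the $i$th binary digit of the number of $a$. The class $\cU=\{u_a\mid a\in A\}$ shatters the lowest $\lfloor\log_2|A|\rfloor$ digits. Let $\cG$ consist of the $k$ maps $u_a\mapsto a[j]$, so that $\dG=d$. Their values determine $a$, so we may take $\cF$ to be the constant functions, for which $\dF=0$.
\end{proof}

Since $d\le k$, applying \eqref{eq:original} to this class yields $|A|\le(2k)^{O(d)}$. Every proof of \eqref{eq:original} thus also proves Sauer's lemma up to a constant in the exponent.

\subsection*{Applications to representative function classes}

Balcan et al.~\cite{BDDKSV} derive most of their applications from two special cases. Theorem~\ref{thm:main} sharpens the bounds they state for both. Here we view boundary and piece functions as functions of $\rho$.

\paragraph{One parameter and few oscillations.}
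A function $f:\R\to\R$ has \emph{at most $B$ oscillations} if, for each $z$, the function $\ind{f(\rho)\ge z}$ has at most $B$ discontinuities. The bound in~\cite{BDDKSV} for the following case is $O((\ln B)\ln(k\ln B))$.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose that $\cP=\R$, the boundary functions are thresholds, and the piece functions have at most $B$ oscillations. Then $\pdim(\cU)=O(\ln(B+1)+\ln(k+1))$.
\end{corollary}

\begin{proof}
Two thresholds cannot be shattered, so $\dG\le1$. The discontinuities of $t$ bits $\ind{f_i(\rho)\ge z_i}$ cut $\R$ into at most $2Bt+1$ points and open intervals, on each of which all the bits are constant. Hence $2^{\dF}\le2B\dF+1$, and so $\dF=O(\ln(B+1))$.
\end{proof}

\paragraph{Several parameters and linear structure.}
The bound in~\cite{BDDKSV} for the following case is $O(d\ln(dk))$.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose that $\cP\subseteq\R^d$, the boundary functions are halfspace indicators, and the piece functions are affine. Then $\pdim(\cU)\le2d\log_2(64k)$.
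\end{corollary}

\begin{proof}
We show that $\dF,\dG\le d$. It suffices to check that for affine functions $h_0,\dots,h_d$ on $\R^d$, the bits $\ind{h_i(\rho)\ge0}$ miss a pattern. Some nontrivial combination $\sum_i\lambda_ih_i$ is a constant $c$. After a change of sign, either $c>0$, or $c=0$ and some $\lambda_i$ is positive. In both cases, no $\rho$ has $h_i(\rho)<0$ for exactly those $i$ with $\lambda_i>0$.
\end{proof}

\section{Conclusions}

We proved the pseudo-dimension bound of Balcan et al.~\cite{BDDKSV} with one greedy pass over a set of binary words. Writing the boundary bits before the label bits lets that pass extract a shattered set for each of the two dual classes, and comparing sizes gives the optimal order $\dF+\dG\log(k+1)$. We chose the thresholds $\frac1{8k}$ and $\frac18$ for easy arithmetic, and have not determined the best constants.

\end{document}
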